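# Explicit Feature Maps that Obey the Data Processing Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Merging or blurring the bins of two histograms cannot make them less similar under the intersection, χ², Jensen-Shannon (JS), and Hellinger kernels. The finite-dimensional feature maps used in place of these kernels can lose this property. This work determines which maps keep it, and at what cost. In particular: (i) every such map of size linear in the number of bins is, up to a constant feature, a homogeneous kernel map governed by a non-negative trigonometric polynomial; (ii) with $n$ features per bin, the optimal uniform error is $\exp(-(\pi+o(1))\sqrt n)$ for χ² and JS, and of exact order $(\log n)/n$ for the intersection kernel; and (iii) for Matérn spectra decaying as $|\omega|^{-\beta}$, the optimal rate has three regimes, separated at $\beta=7/3$ and $\beta=5/2$. Equally spaced frequencies are optimal in the first. Grids indexed by the primes are optimal in the other two, up to logarithms.

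**Index Terms**—Kernel methods, feature map, data processing inequality, f-divergence, shape preserving approximation.

## 1 Introduction

Histograms are often processed before they are compared. Spatial pyramids pool cells [2], vocabularies are coarsened, and soft assignment spreads counts over neighbouring bins. Each operation multiplies the histogram by a column-stochastic matrix $M$. The common additive kernels satisfy the *data processing inequality*

$$K(M\mathbf x,M\mathbf y)\ge K(\mathbf x,\mathbf y),\tag{1}$$

so discarding information never makes two histograms easier to tell apart. For example, (1) is the reason why the number of new matches at each level of a pyramid match [3] is non-negative.

The homogeneous kernel map of Vedaldi and Zisserman [1] approximates these kernels with a few features per bin, and its error does not depend on the number of bins. One map can therefore serve before and after processing, and it makes sense to ask whether it still satisfies (1). In general it does not. This paper asks which compact feature maps do, and how accurate they can be.

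**Related work.** The spectral description of homogeneous positive definite (PD) kernels is due to Fuglede [4] and Hein and Bousquet [5]. Additive functions satisfying (1) correspond to f-divergences, whose representation by Bayes risks is classical [6]. Lemma 1 combines these two facts. A similar combination appears for quantum metrics in [7], and non-negative PD functions are studied in [8].

For finite maps, [1] proves the dimension-independent rates $\exp(-\frac\pi2\sqrt n)$ for χ² and JS, and $(\log n/n)^{\beta-1}$ for spectra decaying as $|\omega|^{-\beta}$. Other constructions are given in [9]–[12], and Chum [13] selects unequally spaced frequencies by linear programming. None of these imposes (1), and I know of no earlier approximation bounds under that constraint.

The proofs borrow several devices: the Hoeffding–Efron–Stein decomposition [14], the greedy packing argument of Kolountzakis and Révész [15], smoothing by positive kernels [16], test functions of Ingham type [17], and aliasing modulo distinct primes, as in sparse Fourier transforms [18].

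**Contributions and overview.** Sect. 2 expresses (1) in terms of the spectrum. Sect. 3 shows that (1) forces a feature map of linear size to have the form proposed in [1], with free frequencies. Sect. 4 constructs maps that satisfy (1) exactly. Sect. 5 states the main result, which gives their optimal error, and Sect. 6 compares it with unconstrained approximation. Proofs are collected in Sect. 8.

## 2 Monotone homogeneous kernels

Let $\Delta_D$ be the set of $l^1$-normalized histograms with $D$ bins. Kernels are real and are defined on $\Delta_D$ for every $D$. A kernel is *monotone* if (1) holds for all column-stochastic matrices of all sizes.

**Signature and spectrum.** An additive homogeneous PD kernel has the form [1]

$$K(\mathbf x,\mathbf y)=\sum_l k(x_l,y_l),\qquad k(x,y)=\sqrt{xy}\,\mathcal K\Big(\log\frac yx\Big),\qquad \mathcal K(\lambda)=\int e^{-i\omega\lambda}d\kappa(\omega),$$

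with $k=0$ when $xy=0$. Here $\mathcal K$ is the signature, and $\kappa$ is a finite, even, non-negative measure. In general, the *spectrum* of a function means the measure of which it is the Fourier transform. Measures are identified with their densities.

**Curvature.** Define the *curvature* $\rho$ of the kernel, as a distribution, and its spectrum $\nu$ by

$$\rho=\tfrac14\mathcal K-\mathcal K'',\qquad \nu=(\tfrac14+\omega^2)\,\kappa .$$

The intersection signature $G(\lambda)=e^{-|\lambda|/2}$ satisfies $\frac14G-G''=\delta$.

**Lemma 1.** *An additive homogeneous kernel is monotone if, and only if, $\rho\ge0$. In that case $\mathcal K=\rho*G$. Every even non-negative tempered measure with non-negative spectrum is the curvature of such a kernel.*

### 2.1 Examples

| kernel | $\nu(\omega)$ | $\rho(\lambda)$ |
|---|---|---|
| Hellinger | $\delta(\omega)/4$ | $1/4$ |
| intersection | $1/(2\pi)$ | $\delta(\lambda)$ |
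| JS | $\operatorname{sech}(\pi\omega)/(2\log4)$ | $\operatorname{sech}(\lambda/2)/(2\log 4)$ |
| χ² | $(\frac14+\omega^2)\operatorname{sech}(\pi\omega)$ | $\frac12\operatorname{sech}^3(\lambda/2)$ |

**Duality.** Positive definiteness ($\nu\ge0$) and monotonicity ($\rho\ge0$) are Fourier duals. Up to scale, exchanging the two columns with $\lambda=2\pi\omega$ swaps the Hellinger and intersection kernels and fixes JS.

**Matérn kernels.** For $\beta\ge2$, let $\kappa\propto(1+4\omega^2)^{-\beta/2}$ with $\mathcal K(0)=1$. The case $\beta=2$ is the intersection kernel. Write $g_t$ for the centred Gaussian density of standard deviation $t$. For $\beta>2$, Euler's Gamma integral gives

$$\rho=\int_0^\infty g_t\,dm(t),\qquad dm(t)\propto t^{\beta-3}e^{-t^2/8}\,dt.\tag{2}$$

Hence all these kernels are monotone.

## 3 Analytic form of monotone feature maps

A *feature map* is any family of functions $\Psi:\Delta_D\to\mathbb R^{N_D}$, $D\ge1$. It need not be continuous or act bin by bin. Its *order* is $\liminf N_D/D$. It is monotone if its kernel $\hat K(\mathbf x,\mathbf y)=\langle\Psi(\mathbf x),\Psi(\mathbf y)\rangle$ is. Since any histogram can be processed into any other, this means that $\|\Psi\|$ is constant and that processing never increases the distance between feature vectors.

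Call a trigonometric polynomial

$$P(\lambda)=\sum_{j=-d}^{d}a_je^{-i\omega_j\lambda},\qquad \omega_{-j}=-\omega_j,\quad a_{-j}=a_j,$$

with distinct real frequencies *admissible* if all $a_j\ge0$ and $P\ge0$ on $\mathbb R$. Put $w_j=a_j/(\frac14+\omega_j^2)$. The $2d+1$ features per bin

$$\sqrt{w_0x},\qquad \sqrt{2w_jx}\cos(\omega_j\log x),\qquad \sqrt{2w_jx}\sin(\omega_j\log x),\qquad 1\le j\le d,\tag{3}$$

have signature $\hat{\mathcal K}=P*G$ and curvature $P$. They are monotone by Lemma 1, and there are essentially no other examples.

**Theorem 2.** *If $\Psi$ is monotone and $\liminf N_D/D^2=0$, then $\hat K$ is a constant $c_0\ge0$ plus a monotone additive homogeneous kernel. If $\Psi$ has order at most $n$, the latter is the kernel of (3) for an admissible $P$ with at most $n$ non-zero terms.*

The quadratic threshold is sharp, because $\sqrt{\mathbf x}\otimes\sqrt{\mathbf x}$ is monotone and not additive. A monotone map of low order must also stay close to the Hellinger map.

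**Lemma 3.** *An admissible polynomial satisfies $P\le(d+1)a_0$. Consequently the map (3) satisfies*

$$w_0\|\sqrt{\mathbf x}-\sqrt{\mathbf y}\|^2\le\|\Psi(\mathbf x)-\Psi(\mathbf y)\|^2\le(d+1)\,w_0\|\sqrt{\mathbf x}-\sqrt{\mathbf y}\|^2 .$$

In particular $w_0>0$ unless $P=0$. Thus the odd number of features per bin, noted as a limitation in [1], is forced by (1).

## 4 Approximated feature maps

**Uniform error.** Let $\mathcal E=\hat{\mathcal K}-\mathcal K$ and $\|\mathcal E\|_*=\sup_\lambda|\mathcal E(\lambda)|/\cosh(\lambda/2)$. For the maps of Theorem 2,

$$\sup_{D}\sup_{\mathbf x,\mathbf y\in\Delta_D}|\hat K-K|=\sup_\lambda\Big|c_0+\frac{\mathcal E(\lambda)}{\cosh(\lambda/2)}\Big|.\tag{4}$$

Indeed $\sqrt{xy}\cosh(\lambda/2)=(x+y)/2$ for $\lambda=\log(y/x)$, which gives "$\le$". The histogram $(1,e^\lambda)/(1+e^\lambda)$ and its reversal give "$\ge$". So the error is $\|\mathcal E\|_*$ when $c_0=0$. In general, an error of at most $\epsilon$ implies $c_0\le\epsilon$ and $\|\mathcal E\|_*\le2\epsilon$.

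**Monotone truncation.** The map of [1] is obtained by periodicization followed by truncation. The first step preserves $\rho\ge0$. The second does too, provided that the discarded part of $\nu$ is moved to frequency zero.

**Lemma 4.** *Let $\rho\ge0$ be even and integrable, with spectrum $\nu\ge0$, and let $\mathcal K=\rho*G$. Let $L=2\pi/\Lambda$, let $A\subset L\mathbb Z$ be a finite symmetric set containing $0$, and suppose that $\eta=\sum_{\omega\in L\mathbb Z\setminus A}L\nu(\omega)$ is finite. Then $P=\eta+\sum_{\omega\in A}L\nu(\omega)e^{-i\omega\lambda}$ is admissible, and*

$$\|P*G-\mathcal K\|_*\le8\eta+2\sum_{k\ne0}\mathcal K(k\Lambda).$$

The lemma is used in three ways.

**One grid.** For rough kernels, $\rho$ is first smoothed by a band-limited probability density with non-negative spectrum. This tapers the weights of [1] and keeps the frequencies equally spaced.

**One grid per band.** For χ² and JS, higher frequency bands are sampled more coarsely. The part of $\rho$ in a single band changes sign, so each band first borrows enough low frequency weight to become non-negative.

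**One grid per prime.** For smoother Matérn kernels, the narrow part of the mixture (2) is cut into slices of equal mass. The $j$-th slice is repeated with period proportional to the $j$-th prime. An integer has few prime factors, so the repeated copies barely overlap.

## 5 Approximation error analysis

Let $E_n$ be the infimum of the uniform error over all monotone feature maps of order at most $n$.

**Theorem 5.** *As $n\to\infty$, the following hold.*

*(a) For the χ² and JS kernels, $E_n=\exp(-(\pi+o(1))\sqrt n)$.*

*(b) For the intersection kernel,*

$$\Big(\frac14-o(1)\Big)\frac{\log n}n\le E_n\le\Big(\frac38+o(1)\Big)\frac{\log n}n.$$

*(c) For the Matérn kernels, $E_n$ is within a factor $(\log n)^{O(1)}$ of $n^{-r(\beta)}$, where*

$$\boxed{r(\beta)=\begin{cases}\beta-1,&2\le\beta\le7/3,\\[2pt] \dfrac{2(\beta-1)}{3(3-\beta)},&7/3\le\beta\le5/2,\\[6pt] \beta-1/2,&\beta\ge5/2.\end{cases}}$$

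*For $\beta<7/3$, more precisely, $E_n\asymp(\log n/n)^{\beta-1}$.*

The thresholds can be understood as follows. Thinning the frequencies creates spurious spikes in $P$. Since $P\ge0$, a spike can only be compensated by digging a hole in the background $\rho$, and this limits its mass to about $\sqrt{\epsilon\rho}$. The energy that the spikes can carry is therefore governed by $\int\rho^{3/2}$. Near the origin $\rho\asymp|\lambda|^{\beta-3}$ for $2<\beta<3$, so the integral converges exactly when $\beta>7/3$. Below this value the central peak dominates, and thinning gains nothing. Above $5/2$, the ordinary rank obstruction is the stronger one.

### 5.1 Low dimensional regime

The map of [1] with the uniform window has $a_j=L\nu(jL)$. For the intersection kernel $P$ is then a Dirichlet kernel, so the map is not monotone for any odd $n\ge3$.

For $n=3$ the criterion is $a_0\ge2a_1$. It reads $\cosh\pi L\ge2$ for JS and $\cosh\pi L\ge2+8L^2$ for χ², giving thresholds of about $L=0.42$ and $L=0.90$. A map that fails the criterion can be repaired by adding $4\max(-P)$ to $w_0$.

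## 6 Comparison with other feature maps

**The original homogeneous map.** For χ² and JS, Theorem 5 doubles the exponent proved in [1] while also enforcing (1). For the Matérn kernels it improves the rate of [1] when $\beta>7/3$. When $\beta<7/3$, that rate is the best a monotone map can have, including the logarithm.

**Unconstrained frequencies.** Without (1), a standard sampling argument from sparse trigonometric approximation (compare [19]) gives $O((\log n/n)^{\beta-1/2})$ for the Matérn kernels. Periodicize with $\Lambda=4\beta\log n$, keep the harmonics up to $n/8$, and drop those beyond $n^2$. The others have total weight $O((\log n/n)^{\beta-1})$. Replace them by $\lfloor n/4\rfloor$ cosines drawn in proportion to their weights. Hoeffding's inequality on a grid of $O(n^2)$ points gives the further factor $O(\sqrt{\log n/n})$.

Monotonicity therefore costs a power of $n$ exactly when $\beta<5/2$. For χ² and JS it leaves the leading exponent unchanged, because the lower bound in (a) is proved for all maps of the form (3), whether or not $P\ge0$.

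**Non-homogeneous encodings.** With fixed parameters, the scalar features of [9] and [10] and the rational features of [11] are $o(\sqrt x)$ as $x\to0$. Repeatedly halving all bins drives their kernels to zero, in violation of (1).

## 7 Summary

Among feature maps of linear size, the data processing inequality singles out the homogeneous kernel maps with non-negative curvature. Their optimal error has been determined for the common additive kernels and for the Matérn family.

Two gaps remain. The constant for the intersection kernel is only located between $1/4$ and $3/8$, and the power of the logarithm is not determined for $\beta\ge7/3$. The results concern uniform approximation over all $D$, and no claim is made about classification accuracy.

## 8 Proofs

Below, $c$ and $C$ are positive constants that depend only on the kernel and on parameters declared fixed. The accuracy $\epsilon$ is small, and $T=\log(1/\epsilon)$. For Matérn kernels put $\alpha=\beta-1$. When $\alpha>1$, (2) gives

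$$m((0,t])\le Ct^{\alpha-1},\qquad \rho(\lambda)\ge ce^{-\lambda^2/8},\qquad \int\rho(\lambda)e^{|\lambda|/4}d\lambda<\infty .$$

The last bound implies $\mathcal K\le Ce^{-|\lambda|/4}$. When $1<\alpha<2$, (2) also gives $\rho(\lambda)\le C|\lambda|^{\alpha-2}$.

### 8.1 Error bounds

In each lower bound, Theorem 2 and (4) allow one to start from an admissible $P$ with at most $n$ terms and $\|\mathcal E\|_*\le2\epsilon$.

Two elementary facts are needed. The triangle $\tau_S(s)=(1-|s|/S)_+$ has non-negative spectrum. Hence the constant term of any admissible $Q$ satisfies

$$\operatorname{mean}(Q)\le\frac1S\int Q\tau_S\le\frac1S\int_{-S}^SQ.\tag{5}$$

Next, for even $f\ge0$ and $\lambda\ge0$, splitting the convolution integral at $0$ and $\lambda$ gives

$$(f*G)(\lambda)=G(\lambda)\big[(f*G)(0)+I_f(\lambda)\big],\qquad I_f(\lambda)=\int_0^\infty f(s)e^{-s/2}\big(e^{\min(s,\lambda)}-1\big)ds.\tag{6}$$

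#### 8.1.1 The χ² and JS kernels

*Upper bound.* Here $\rho\asymp e^{-b|\lambda|}$, with $b=1/2$ for JS and $b=3/2$ for χ². Fix $0<a<\pi$. In the strip $|\operatorname{Im}\omega|\le b+\frac12$, the only singularities of $\nu$ are simple poles at $\pm ib$. Away from these poles, $|\nu(\omega)|\le Ce^{-a|\operatorname{Re}\omega|}$.

Put $W=T^{3/4}$, $B_j=\{jW\le|\omega|<(j+1)W\}$, and $\theta_j=1_{B_j}*g_1$, so that $\sum_{j\ge0}\theta_j=1$. Each $\theta_j$ is entire, and

$$|\theta_j(u+iv)|\le e^{v^2/2}\theta_j(u),\qquad \theta_j(0)+\int e^{-a|u|}\theta_j(u)\,du\le Ce^{-ajW}.$$

Let $\sigma_j$ have spectrum $\nu\theta_j$. Shifting the Fourier integral to the edge of the strip crosses one pole and gives $|\sigma_j|\le Ce^{-ajW}e^{-b|\lambda|}$.

The function $\rho*g_1$ is also of order $e^{-b|\lambda|}$, and has spectrum $\nu e^{-\omega^2/2}$. For a large constant $C_1$, define

$$\rho_j=\sigma_j+C_1e^{-ajW}\rho*g_1\quad(j\ge1),\qquad \rho_0=\rho-\sum_{j\ge1}\rho_j.$$

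For $j\ge1$ we have $0\le\rho_j\le Ce^{-ajW}\rho$, and the spectrum of $\rho_j$ is non-negative. Both statements also hold for $j=0$ once $W$ is large, the second because $\theta_0\ge ce^{-\omega^2/2}$. It follows that

$$\rho_j*G\le Ce^{-ajW}(1+|\lambda|)e^{-|\lambda|/2}.$$

Discard the pieces with $ajW>T-1$, at a cost of $O(\epsilon)$. Apply Lemma 4 to each other piece with $\Lambda_j=2(T-ajW)$, keeping the frequencies within $\sqrt{2T}$ of $B_j\cup\{0\}$. Elsewhere the spectrum of $\rho_j$ is at most $C\epsilon\nu$, so $\eta=O(\epsilon)$. The periodicization term is $O(T\epsilon)$.

The sum of the resulting polynomials is admissible and has error $O(T^2\epsilon)$. Its number of terms is at most

$$\sum_j\frac{\Lambda_j}{2\pi}\big(2W+O(\sqrt T)\big)=\frac{T^2}{\pi a}+O(T^{7/4}).$$

Letting $a\uparrow\pi$ proves the upper bound.

*Lower bound.* Fix $p>\pi$ and a real even $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\int\psi'^2<p^2\int\psi^2$. Let $\tilde\psi$ be its Fourier transform and put $f(u)=(p^2-u^2)\tilde\psi(u)^2$. Then $\int f>0$, $f\le0$ outside $(-p,p)$, and the spectrum of $f$ lies in $[-1,1]$. Set

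$$\phi(\omega)=f(S(\omega-\xi))\,e^{-(\omega-\xi)^2/2}.$$

The spectrum of $\phi$ is dominated by the convolution of $g_1$ with a function supported on $[-S,S]$ of bounded $L^1$ norm. Therefore

$$\Big|\sum_jw_j\phi(\omega_j)-\int\phi\,\kappa\Big|\le C\epsilon e^{S/2}.$$

Since $\log\kappa$ is Lipschitz, dominated convergence gives $\int\phi\kappa\ge c\kappa(\xi)/S\ge ce^{-p|\xi|}/S$ for large $S$, uniformly in $\xi$.

Take $S=S(\xi)=2(T-p|\xi|)-\sqrt T$, and consider the $\xi$ for which $S(\xi)\ge\sqrt T$. The two estimates force $\sum_j w_j\phi(\omega_j)>0$. So each such $\xi$ lies within $p/S(\xi)$ of a frequency.

On the set of $\xi$ served by one frequency, $S$ varies by a factor $1+o(1)$, so its integral there is at most $2p+o(1)$. The integral of $S$ over all the $\xi$ considered is $(2/p+o(1))T^2$. Hence $n\ge(1-o(1))T^2/p^2$. Letting $p\downarrow\pi$ completes the proof of (a). □

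#### 8.1.2 The intersection kernel

*Upper bound.* Let $d=\lfloor(n-1)/2\rfloor$, $\Lambda=2\log n$, $\Omega=2\pi(d+1)/\Lambda$, and

$$V(s)=\frac{3\pi}{4\Omega}\,\frac{J_1(\Omega s/2)^2}{s^2},$$

where $J_1$ is the Bessel function. The spectrum of $V$ is the self-convolution of a semicircle, so it is non-negative and vanishes for $|\omega|\ge\Omega$. The integrals $\int_0^\infty J_1(u)^2u^{-2}du=4/(3\pi)$ and $\int_0^\infty J_1(u)^2u^{-1}du=1/2$ show that

$$\int V=1,\qquad v:=\int|s|V(s)\,ds=\frac{3\pi}{4\Omega}.$$

Moreover $V\le C\Omega^{-2}|s|^{-3}$.

Splitting the integral in (6) at $s=1$ gives $0\le I_V(\lambda)\le v/2+C\Omega^{-2}e^{\lambda/2}$. Multiply $V$ by $(1-v/4)/(V*G)(0)$, which tends to one. By (6), the resulting signature differs from $G$ by at most

$$(1+o(1))\frac v4=\Big(\frac38+o(1)\Big)\frac{\log n}{n}.$$

Now apply Lemma 4 with $2d+1$ frequencies and $\eta=0$. Splitting $V$ at $|s|=1$ bounds the additional error by $C(e^{-\Lambda/2}+\Omega^{-2})=O(1/n)$.

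*Lower bound.* By (4) and (6), $G(\lambda)I_P(\lambda)=\mathcal E(\lambda)-G(\lambda)\mathcal E(0)\le2\epsilon\cosh(\lambda/2)$. Thus $I_P(\lambda)\le\epsilon(e^\lambda+1)$, and in particular

$$\int_0^\lambda sP(s)\,ds\le\epsilon(e^\lambda+1),\qquad \int_\lambda^\infty PG\le\epsilon\coth(\lambda/2).$$

Take $\lambda=\sqrt\epsilon$ and recall that $\int PG=\hat{\mathcal K}(0)=1+O(\epsilon)$. Then

$$\int_{|s|\le\sqrt\epsilon}P=1+o(1),\qquad \int_{|s|\le\sqrt\epsilon}|s|P\le(4+o(1))\epsilon,\qquad\int_{\sqrt\epsilon\le|s|\le1}P=o(1).$$

Taking $\lambda=1$ shows that $\int_{1\le|s|\le S}P=o(1)$ for $S=2T-2\log T$. Hence (5) gives $a_0\le(1+o(1))/(2T)$. By Lemma 3,

$$P\le H:=(1+o(1))\frac{n+1}{4T}.$$

A non-negative function of mass $\mu$ bounded by $H$ has first absolute moment at least $\mu^2/(4H)$. Therefore $4\epsilon\ge(1-o(1))T/(n+1)$. One may assume $\epsilon\le(\log n)/n$, in which case $T\ge(1-o(1))\log n$. This proves (b). □

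#### 8.1.3 Matérn kernels: lower bounds

*The rank bound.* Consider the $2n\times2n$ matrix with entries $\mathcal K((j-k)/2n)$. Restricting its spectral integral to $|\omega|\le2\pi n$ shows that all its eigenvalues are at least $4\pi n\kappa(2\pi n)\ge cn^{1-\beta}$. The corresponding matrix for $\hat{\mathcal K}$ has rank at most $n$, and its entries differ by $O(\epsilon)$. The Eckart–Young theorem gives $n^2\epsilon^2\ge cn\cdot n^{2-2\beta}$, that is, $\epsilon\ge cn^{1/2-\beta}$.

*The monotone bound.* Let $1<\alpha<2$ and $\Omega=c_1\epsilon^{-1/\alpha}$, where $c_1\le1$ is a small constant. Fix a smooth non-zero $\psi$, supported in $[\frac12,1]$, with $0\le\psi\le1$. The function $\mathcal E$ is $O(\epsilon)$ on $[-1,1]$ and bounded on $\mathbb R$, so

$$\sum_jw_j\psi(\omega_j/\Omega)=\int\kappa(\omega)\psi(\omega/\Omega)\,d\omega+O(\epsilon+\Omega^{-2})\ge c\,\Omega^{-\alpha}$$

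when $c_1$ is small enough. It follows that $\sum_{|\omega_j|\le\Omega}a_j\ge c\,\Omega^{2-\alpha}$.

The polynomial $Q=P*(\Omega\tau_{1/\Omega})$ is admissible, and its coefficients are at least $a_j/2$ for $|\omega_j|\le\Omega$. Applying (5) to $Q^2$, followed by Cauchy–Schwarz, gives

$$\int_{-S}^SQ^2\ge c\,S\,\Omega^{4-2\alpha}/n.\tag{7}$$

To bound the same integral from above, test $P-\rho=\frac14\mathcal E-\mathcal E''$ against a translate of $\tau_{2h}$. Because $P\ge0$, for $0<h\le3$ this yields

$$\int_{\lambda-h}^{\lambda+h}P\le2\int_{\lambda-2h}^{\lambda+2h}\rho+C\,\Omega^{-\alpha}e^{|\lambda|/2}/h.\tag{8}$$

If $h\ge1/\Omega$, then $Q(\lambda)$ is at most $\Omega$ times the left side. There are three ranges.

- For $|\lambda|\le16/\Omega$, taking $h=1/\Omega$ gives $Q\le C\Omega^{2-\alpha}$.
- For $t\le|\lambda|\le2t$ with $16/\Omega\le t\le1$, take $h=t(\Omega t)^{-\alpha/2}\in[1/\Omega,t/4]$. This gives $Q\le C\Omega^{1-\alpha/2}t^{\alpha/2-1}$. Also, (8) at the origin with $h=3t$ gives $\int_{-2t}^{2t}Q\le Ct^{\alpha-1}$.
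- For $1\le|\lambda|\le S$, taking $h=\Omega^{-\alpha/2}$ gives $Q\le C\Omega^{1-\alpha/2}e^{S/2}$. Also, $\int PG\le C$ gives $\int_{-S}^SQ\le Ce^{S/2}$.

Summing over $t=2^k\cdot16/\Omega\le1$, $k\ge0$, we obtain

$$\int_{-S}^SQ^2\le C\,\Omega^{3-2\alpha}+C\,\Omega^{1-\alpha/2}\Big(e^S+\sum_tt^{3\alpha/2-2}\Big).\tag{9}$$

If $\alpha<4/3$, choose $S=(2-\frac32\alpha)\log\Omega$. The right side of (9) is then $O(\Omega^{3-2\alpha})$, so (7) gives $n\ge c\,\Omega\log\Omega$. Thus $\epsilon\ge c(\log n/n)^\alpha$.

Otherwise choose $S=1$. For $\alpha=4/3$ this gives $n\ge c\,\Omega/\log\Omega$. For $\alpha>4/3$ it gives $n\ge c\,\Omega^{3-3\alpha/2}$, that is, $\epsilon\ge cn^{-2\alpha/(3(2-\alpha))}$. With the rank bound, these are the lower bounds in (c). □

#### 8.1.4 Matérn kernels: upper bounds

*One grid.* Let $1<\alpha\le4/3$. Take $V$ as in Sect. 8.1.2, but with $\Lambda=4\beta\log n$. Then

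$$|\mathcal K-\mathcal K*V|\le\iint\kappa(\omega)(1-\cos\omega s)V(s)\,ds\,d\omega\le C\int|s|^\alpha V(s)\,ds\le C\Omega^{-\alpha}.$$

Applying Lemma 4 to $\rho*V$ adds $O(e^{-\Lambda/4}+\Omega^{-2})$. Since $\Omega\asymp n/\log n$, the total error is $O((\log n/n)^\alpha)$.

*One grid per prime.* Let $\alpha>4/3$, and set

$$t_*=\epsilon^{1/\alpha},\qquad h=\epsilon^{1/\max(2,\alpha+1/2)},\qquad \mu=\frac{\epsilon}{hT^2}.$$

These satisfy $\epsilon\le h^2\le t_*<h$.

*Step 1: slicing.* Move the mass of $m$ on $(0,t_*)$ to the point $t_*$. Since $G$ is Lipschitz, the signature changes by $O(t_*^\alpha)=O(\epsilon)$. Keep the names $m$ and $\rho$ for the modified objects.

Cut the restriction of $m$ to $[t_*,h]$, from left to right, into measures $m_1,\dots,m_R$ of mass $\mu$. The last may be lighter, and the atom may be shared among slices. If $t_j$ is the left end of the support of $m_j$, then

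$$j\le1+Ct_j^{\alpha-1}/\mu.\tag{10}$$

Put $\sigma_j=\int(g_t-g_h)\,dm_j(t)$. Its spectrum $\nu_j$ satisfies $0\le\nu_j\le\mu e^{-t_j^2\omega^2/2}$. The heat equation gives

$$(g_t-g_h)*G=\int_t^hs\,\big(g_s-\tfrac14g_s*G\big)\,ds,$$

and $sg_s\le hg_h$ for $s\le h$. Hence

$$\sigma_j\ge-\mu g_h,\qquad|\sigma_j*G|\le C\mu h^2(g_h+G).\tag{11}$$

*Step 2: repetition.* Let $q_j$ be the $j$-th prime and $\ell_j=q_jh$. Define

$$\tilde\rho(\lambda)=\rho(\lambda)+\sum_{j=1}^R\sum_{k\ne0}e^{-(k\ell_j)^2/2}\,\sigma_j(\lambda-k\ell_j).$$

For a non-zero integer $z$, at most $\log_2|z|$ terms are centred at $zh$. Their total weight is therefore at most $CTe^{-(zh)^2/4}$. Furthermore,

$$\sum_ze^{-(zh)^2/4}g_h(\lambda-zh)\le\frac Che^{-\lambda^2/8},\qquad\sum_ze^{-(zh)^2/4}G(\lambda-zh)\le\frac ChG(\lambda).$$

The first estimate uses $\lambda^2\le2(zh)^2+2(\lambda-zh)^2$, and the second uses $G(\lambda-zh)\le G(\lambda)e^{|zh|/2}$. Combining them with (11) gives

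$$\tilde\rho\ge\Big(c-\frac{C\mu T}h\Big)e^{-\lambda^2/8},\qquad|(\tilde\rho-\rho)*G|\le C\mu hT\,G.$$

Since $\mu T/h\le1/T$ and $\mu hT\le\epsilon$, the function $\tilde\rho$ is non-negative and its signature is within $C\epsilon G$ of $\rho*G$.

*Step 3: sampling.* By Poisson summation, the spectrum of $\tilde\rho$ is

$$\tilde\nu(\omega)=\frac1{2\pi}\int e^{-\max(t,h)^2\omega^2/2}\,dm(t)+\sum_{j=1}^R\nu_j(\omega)\frac{\sqrt{2\pi}}{\ell_j}\sum_{k\in\mathbb Z}e^{-(\omega-2\pi k/\ell_j)^2/2}\ \ge0.$$

Apply Lemma 4 with $\Lambda=4T$. Keep all frequencies with $|\omega|\le T/h$. For each $j$, also keep those with $|\omega|\le T/t_j$ that lie within $T$ of $(2\pi/\ell_j)\mathbb Z$. Gaussian tails give $\eta\le\epsilon^{-C}e^{-T^2/4}\le\epsilon$. The periodicization term is $O(e^{-\Lambda/4})=O(\epsilon)$.

*Step 4: counting.* Chebyshev's bound gives $q_j\le CjT$. The number of frequencies is thus at most $T^C(1/h+h\sum_jj/t_j)$. Grouping the $t_j$ dyadically and using (10) bounds it by

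$$T^C\Big(\frac1h+\frac h{t_*}+\frac{h^3}{\epsilon^2}\max\{t_*^{2\alpha-3},h^{2\alpha-3}\}\Big).$$

The second term is at most the first. For $\alpha\le3/2$, the third equals $\epsilon^{3/2-3/\alpha}$ and is at least the first. For $\alpha\ge3/2$, it equals $1/h=\epsilon^{-1/(\alpha+1/2)}$. In both cases $n\le T^C\epsilon^{-1/r(\beta)}$, which completes the proof of (c). □

### 8.2 Proofs of the lemmas and of Theorem 2

*Proof of Lemma 1:* Merging two bins shows that monotonicity implies superadditivity of $k$. Conversely, superadditivity and homogeneity give

$$K(M\mathbf x,M\mathbf y)\ge\sum_{i,l}M_{il}\,k(x_l,y_l)=K(\mathbf x,\mathbf y).$$

A continuous homogeneous $k$ is superadditive exactly when $t\mapsto k(1,t)$ is concave. The second distributional derivative of this function is $-t^{-3/2}\rho(\log t)$, which proves the criterion. This argument uses only that $\mathcal K$ is bounded and continuous.

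Suppose now that $\rho$ and $\nu$ are both non-negative. Then $\rho*g_1$ and $\nu*g_1$ are Fourier transforms of finite measures, so they are bounded. It follows that $\nu/(\frac14+\omega^2)$ is a finite measure and that $\rho*G$ is bounded. Finally, $\mathcal K-\rho*G$ is a bounded solution of $u''=u/4$, so it vanishes. □

*Proof of Theorem 2:* By (1), $\hat K(\mathbf x,\mathbf y)$ is unchanged by any stochastic operation that another one undoes on the pair $(\mathbf x,\mathbf y)$. This covers permuting bins, adding empty bins, and splitting or merging bins whose pairs $(x_l,y_l)$ are proportional.

For non-negative vectors $\mathbf x,\mathbf y\in\mathbb R^D$ of mass at most one, define

$$J(\mathbf x,\mathbf y)=\hat K\big((\mathbf x,1-\|\mathbf x\|_1,0),\ (\mathbf y,0,1-\|\mathbf y\|_1)\big).$$

This kernel extends $\hat K$ and has rank at most $N_{D+2}$.

It is also PD. Given finitely many vectors, make $s$ copies of each, and complete every copy to a histogram using an extra bin of its own. Any two distinct copies have kernel value given by $J$. Since $\|\Psi\|$ is constant, the Gram matrix of the averaged feature vectors converges to that of $J$ as $s\to\infty$.

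Write $J(\mathbf x,\mathbf y)=\langle u_{\mathbf x},u_{\mathbf y}\rangle$, where the $u_{\mathbf x}$ span the space. Let $\mathbf x^{(l)}$ be $\mathbf x$ with entry $l$ set to zero. A bin that is empty in one histogram can be merged into the extra bin of the other, so

$$J(\mathbf x^{(l)},\mathbf y)=J(\mathbf x,\mathbf y^{(l)})=J(\mathbf x^{(l)},\mathbf y^{(l)}).$$

Hence $u_{\mathbf x}\mapsto u_{\mathbf x^{(l)}}$ extends to an orthogonal projection $\Pi_l$, and these projections commute. The space is the orthogonal sum, over subsets $A$ of the bins, of the ranges of $\prod_{l\in A}(1-\Pi_l)\prod_{l\notin A}\Pi_l$. The corresponding component of $J$ is

$$\sum_{B\subset A}(-1)^{|A\setminus B|}J(\mathbf x1_B,\mathbf y1_B).$$

It is a PD kernel $k_{|A|}$ in the entries indexed by $A$, and it is the same kernel for every $D$ and every $A$ of that size. Counting dimensions gives

$$\sum_{s=0}^D\binom Ds\operatorname{rank}k_s\le N_{D+2}.\tag{12}$$

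If $\liminf N_D/D^2=0$, then $k_s=0$ for all $s\ge2$. Thus $J=c_0+\sum_lk_1(x_l,y_l)$, where $c_0=k_0\ge0$ and $k_1$ vanishes on the axes.

By invariance under splitting, the bounded function $\theta\mapsto k_1(\theta x,\theta y)$ is additive on $[0,1]$, and hence linear. So $k_1$ is homogeneous. By (1) it is superadditive, hence concave and continuous in the open quadrant. Its signature is PD by [1, Lemma 1], and Bochner's theorem provides a spectrum $\hat\kappa$.

The rank of $k_1$ is $\dim L^2(\hat\kappa)$, which is the number of points in the support of $\hat\kappa$. By (12), this is at most the order of $\Psi$. Lemma 1 then shows that the curvature is admissible. □

*Proof of Lemma 3:* Let $F$ be a large box in the free abelian subgroup of $\mathbb R$ generated by the frequencies. Colour its points in increasing order so that points differing by a non-zero frequency get different colours. Each point has at most $d$ earlier neighbours, so $d+1$ colours suffice.

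Let $f_s$ be the sum of $e^{iu\lambda}$ over the points $u$ of colour $s$. Since $P\ge0$, Cauchy–Schwarz gives

$$\sum_ja_j|F\cap(F+\omega_j)|=\operatorname{mean}\Big(P\Big|\sum_sf_s\Big|^2\Big)\le(d+1)\sum_s\operatorname{mean}(P|f_s|^2)=(d+1)a_0|F|.$$

Dividing by $|F|$ and enlarging the box yields $P\le\sum_ja_j\le(d+1)a_0$.

The signature $(d+1)w_0-\hat{\mathcal K}$ therefore has non-negative curvature. By the proof of Lemma 1, its additive function satisfies (1). Merging all bins into one gives the upper bound on the distance. The lower bound is the contribution of the first feature in (3). □

*Proof of Lemma 4:* The $\Lambda$-periodicization of $\rho$ is non-negative and has the summable Fourier coefficients $L\nu(jL)$. Hence $0\le P-\operatorname{per}_\Lambda\rho\le2\eta$ almost everywhere, and $P$ is admissible. Convolving with $G$, whose integral is $4$, gives

$$0\le(P*G-\mathcal K)(\lambda)\le8\eta+\sum_{k\ne0}\mathcal K(\lambda+k\Lambda).$$

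Finally, $\rho\ge0$ and $G(\lambda+s)\le e^{|\lambda|/2}G(s)$ imply $\mathcal K(\lambda+k\Lambda)\le2\cosh(\lambda/2)\,\mathcal K(k\Lambda)$. □

## References

[1] A. Vedaldi and A. Zisserman, "Efficient additive kernels via explicit feature maps," *PAMI*, vol. 34, no. 3, 2012.

[2] S. Lazebnik, C. Schmid, and J. Ponce, "Beyond bags of features: Spatial pyramid matching for recognizing natural scene categories," in *Proc. CVPR*, 2006.

[3] K. Grauman and T. Darrell, "The pyramid match kernel: Discriminative classification with sets of image features," in *Proc. ICCV*, 2005.

[4] B. Fuglede, "Spirals in Hilbert space: With an application in information theory," *Expo. Math.*, vol. 23, 2005.

[5] M. Hein and O. Bousquet, "Hilbertian metrics and positive definite kernels on probability measures," in *Proc. AISTATS*, 2005.

[6] F. Liese and I. Vajda, "On divergences and informations in statistics and information theory," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

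[7] F. Hiai, H. Kosaki, D. Petz, and M. B. Ruskai, "Families of completely positive maps associated with monotone metrics," *Linear Algebra Appl.*, vol. 439, 2013.

[8] P. Jaming, M. Matolcsi, and S. G. Révész, "On the extremal rays of the cone of positive, positive definite functions," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[9] S. Maji and A. C. Berg, "Max-margin additive classifiers for detection," in *Proc. ICCV*, 2009.

[10] F. Perronnin, J. Sánchez, and Y. Liu, "Large-scale image categorization with explicit data embedding," in *Proc. CVPR*, 2010.

[11] F. Li, G. Lebanon, and C. Sminchisescu, "A linear approximation to the χ² kernel with geometric convergence," arXiv:1206.4074.

[12] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian, "Sketching, embedding, and dimensionality reduction for information spaces," arXiv:1503.05225.

[13] O. Chum, "Low dimensional explicit feature maps," in *Proc. ICCV*, 2015.

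[14] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[15] M. N. Kolountzakis and S. G. Révész, "Turán's extremal problem for positive definite functions on groups," *J. London Math. Soc.*, vol. 74, 2006.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[17] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.

[18] M. A. Iwen, "Combinatorial sublinear-time Fourier algorithms," *Found. Comput. Math.*, vol. 10, 2010.

[19] R. A. DeVore and V. N. Temlyakov, "Nonlinear approximation by trigonometric sums," *J. Fourier Anal. Appl.*, vol. 2, 1995.
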